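# The rate of convergence of the delay in Markovian polling systems with large switch-over times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an exhaustive Markovian polling system with Poisson arrivals, service times of finite variance and two priority levels in the first queue. The switch-over times are deterministic and proportional to $r$. We ask how fast the distribution function of the scaled delay converges, away from the origin, as $r\to\infty$ at a fixed load. If the first queue can be polled twice in a row, the error for its low-priority customers is of order $r^{-1/2}$. In all other cases it is determined, up to a factor $r^{o(1)}$, by the concentration function of a random series. For two queues this gives the error $r^{-(1+\min(\theta,1))/2+o(1)}$, with an explicit $\theta$, for all loads outside a set of Hausdorff dimension zero. Exceptional loads do occur. When all routing probabilities are positive and the load is close enough to one, we obtain the corresponding formula for three queues. Under the same conditions, three or more equally loaded queues with uniform routing have error $r^{-1+o(1)}$, with no exceptional load.

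## 1. Introduction

This paper concerns the accuracy of the large switch-over time approximation for polling systems with random routing. Random routing models contention for a shared channel, and long switch-overs model setups that are slow compared with a single service. Before using the limiting delay distribution, one would like to know how long the switch-overs have to be.

Mean delays under random and Markovian routing were studied by Kleinrock and Levy [13] and by Boxma and Weststrate [6]. For two queues, Dorsman, Boxma and van der Mei [8] found the transforms and their heavy-traffic limits. Chu, Liu and Wu [7] added two priority levels, as Boon, Adan and Boxma [4] had done for cyclic routing.

For cyclic routing and large deterministic switch-over times, van der Mei [20] proved that the scaled delay is asymptotically uniform. Later work is surveyed in [5]. A uniform limit for Markovian routing is stated in [7, Theorem 4], where the simulations are reported to have converged only in part. That statement needs a correction when a queue can be polled twice in a row (Remark 1). I know of no earlier result on the rate of convergence under Markovian routing.

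Let the switch-over times be proportional to $r$. Theorem 1 identifies the limit for any number of queues and expresses the error through a concentration function. The resulting rate varies between $r^{-1/2}$ and $r^{-1}$. With routing probabilities $p_{ij}$ and loads $\rho_i$, put

$$\gamma_{ij}=\frac{\rho_i\rho_j}{(1-\rho_i)(1-\rho_j)},\qquad \theta_{ij}=\frac{\log(p_{ij}p_{ji})}{\log\gamma_{ij}},\qquad \kappa_i=\min\Big(1,\min_{j\ne i}\theta_{ij}\Big).\tag{1}$$

We prove that the error at queue $i$ is $r^{-(1+\kappa_i)/2+o(1)}$ in the following cases.

- There are two queues, and either the load avoids a set of Hausdorff dimension zero or repeated polls are rare in an explicit sense (Theorem 2).
- There are three queues, all $p_{ij}$ are positive, the load is close to one, and one of the same two conditions holds (Theorem 3(a)).
- There are three or more equally loaded queues, all $p_{ij}$ are positive, a change of queue leads to a uniformly chosen other queue, and the load is close to one (Theorem 3(b)).

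Low-priority customers are excluded from this list when $p_{11}>0$, since their error is then always of order $r^{-1/2}$. The exceptional set cannot be removed: for two symmetric queues with frequent repeated polls, the formula fails at load $2/3$.

For two queues, the series that arises is built from infinite convolutions with geometric digits, whose continuity properties were studied by Lindner and Sato [15]. The statements with an exceptional set rest on theorems of Hochman [11] and Shmerkin [17]. The example at load $2/3$ adapts an argument of Erdős [9].

For three or more queues, the main step is a Fourier estimate whose exponent tends to infinity in heavy load, with no exceptional parameter (Proposition 2). Related work on self-affine measures includes the power decay theorem of Li and Sahlsten [14] and the study of absolutely continuous projections in [1]. Our proof is a variant of the Erdős–Kahane argument [16], which counts routes where the classical argument counts parameters. The idea of reading a route backwards from the state comes from switched flow systems [3].

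Section 2 describes the model and Section 3 collects preliminary facts. Section 4 derives the limit and the error formula. Section 5 treats two queues and Section 6 treats more. Section 7 gives examples, and Section 8 lists what remains open.

## 2. Model description

One server attends queues $Q_1,\dots,Q_N$, $N\ge2$, and serves each exhaustively. Arrivals at $Q_i$ are Poisson with rate $\lambda_i$, and the service times $B_i$ have finite second moments. We assume $\rho_i=\lambda_i\mathbb EB_i>0$ and $\rho=\sum_i\rho_i<1$. The first queue contains types $H$ and $L$, with positive loads $\rho_H+\rho_L=\rho_1$, and type $H$ has non-preemptive priority. Customers at $Q_i$, $i\ge2$, have type $i$. Service within a type is FCFS.

The route is a Markov chain with irreducible transition matrix $(p_{ij})$. A move from $Q_i$ to $Q_j$ takes time $rs_{ij}$, where the $s_{ij}$ are constants with $s_*=\min s_{ij}>0$. A move from $Q_i$ to itself is a *re-poll*. Arrivals, service times and the route are independent, and the system is in steady state. We write

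$$q_{ij}=\frac{p_{ij}}{1-p_{ii}}\quad(j\ne i),\qquad g_i=\frac{p_{ii}}{1-p_{ii}}.$$

To vary the load, we multiply all arrival rates by a common factor, so that $\hat\rho_i=\rho_i/\rho$ stays fixed. Limits in $r$ are always taken at a fixed load. Positive constants $c,C$ may depend on all parameters other than $r$.

## 3. Preliminary

A *stage* at $Q_j$ starts when the server leaves another queue for $Q_j$, and ends when it leaves $Q_j$ for another queue. Tag a stage at $Q_i$ as stage $0$ and number the earlier stages $1,2,\dots$ backwards in time. Let $i_k$ be the queue of stage $k$. Then $(i_k)$ is a Markov chain started at $i_0=i$, whose transition matrix $q^*$ is the time reversal of $q$. Note that $q^*_{ij}q^*_{ji}=q_{ij}q_{ji}$.

Given this chain, the numbers $G_k$ of re-polls are independent and geometric, with $\mathbb P(G_k=n)=(1-p_{i_ki_k})p_{i_ki_k}^n$ for $n\ge0$. The total switch-over time in stage $k$ is $r\xi_k$, where $\xi_k=s_{i_{k+1}i_k}+s_{i_ki_k}G_k$. Let $\mathcal R$ be the $\sigma$-field generated by all $i_k$ and $G_k$.

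Define matrices $A_j$ by $A_je_l=e_l$ for $l\ne j$ and $A_je_j=\sum_{l\ne j}\rho_le_l/(1-\rho_j)$. For a non-negative row vector $u^{(0)}$, let $u^{(k)}=u^{(k-1)}A_{i_k}$. Step $k$ changes only coordinate $i_k$, and its new value is

$$w_k=u^{(k)}_{i_k}=\frac1{1-\rho_{i_k}}\sum_{j\ne i_k}\rho_ju^{(k)}_j.\tag{2}$$

Call a word *full* if it contains every queue and its consecutive letters differ. Let $\rho_*$ be a positive lower bound for the $\rho_j$.

**Lemma 1.** *If $j_1\dots j_n$ is full, then row $j_n$ of $A_{j_n}\cdots A_{j_1}$ is zero and all other entries lie in $[\rho_*^n,1]$. Moreover, every moment of $\|u^{(k)}\|_\infty/\|u^{(0)}\|_\infty$ decays geometrically in $k$, uniformly in $u^{(0)}\ne0$.*

*Proof.* The column sums of each $A_j$ are at most one, which gives the upper bound. Apply the matrices in turn to $e_l$. Just after the first occurrence of $l$, all coordinates other than the current one are at least $\rho_*$. Each later step preserves such a bound up to a further factor $\rho_*$.

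Next, (2) gives $w_k\le\rho\|u^{(k-1)}\|_\infty$. So the norm never increases, and it is multiplied by at most $\rho$ over a full word. A block of a suitable fixed length is full with conditional probability bounded away from zero. ∎

Taking $u^{(0)}=e_i^{\mathsf T}/\rho_i$, define

$$J_i=s_{i_1i}+\sum_{k\ge1}w_k\xi_k.\tag{3}$$

By Lemma 1, $J_i$ has moments of all orders. Let $J_i^r$ be the actual time from the end of the previous stage at $Q_i$ until the server reaches $Q_i$ in stage $0$. Let $Z_r$ be the work arriving at $Q_{i_1}$ in the first $rs_*$ time units of stage $1$, minus $\rho_{i_1}rs_*$.

**Lemma 2.** *There is an $\mathcal R$-measurable variable $V$, not depending on $r$ and with moments of all orders, such that*

$$\mathbb E[J_i^r\mid\mathcal R]=rJ_i,\qquad \operatorname{Var}(J_i^r\mid\mathcal R)\le rV,\qquad \mathbb E[J_i^r\mid\mathcal R,Z_r]=rJ_i+\frac{Z_r}{1-\rho_{i_1}}.$$

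*Proof.* Condition on $\mathcal R$, and first start the system empty $n$ stages back. Let $T_k$ be the duration of stage $k$ and $X_k$ the workload vector at its end. Write the work arriving at $Q_j$ during this stage as $\rho_jT_k+M_{k,j}$. Exhaustive service gives

$$(1-\rho_{i_k})T_k=r\xi_k+X_{k+1,i_k}+M_{k,i_k},\qquad X_k=A_{i_k}(X_{k+1}+r\xi_ke_{i_k}+M_k).\tag{4}$$

By Wald's identities, the $M_k$ are martingale differences in chronological order, with covariance matrices $\operatorname{diag}(\lambda_j\mathbb EB_j^2)\,\mathbb E[T_k\mid\mathcal R]$.

Let $h$ be the first $k\ge1$ with $i_k=i$, and take $n\ge h$. Then $J_i^r=rs_{i_1i}+\sum_{1\le k<h}T_k$ and $X_{1,i}=\sum_{1\le k<h}(\rho_iT_k+M_{k,i})$. Iterating (4) yields

$$J_i^r=rs_{i_1i}+\sum_{k=1}^n\big(rw_k\xi_k+\tilde u^{(k)}M_k\big),$$

where $\tilde u^{(k)}$ equals $u^{(k)}$, except that its $i$th coordinate is zero when $k<h$.

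Regard a customer who arrives during a service as a child of the customer being served. Increasing $n$ then only adds families. Thus $J_i^r$ and the $T_k$ increase to their steady-state versions, and their conditional moments converge. By (4) and Lemma 1, in the limit $\mathbb E[T_k\mid\mathcal R]=rt_k$, where $t_k$ does not depend on $r$ and each of its moments is bounded in $k$. The first two claims follow, with $V=C\sum_kt_k\|u^{(k)}\|_\infty^2$.

Finally, given $\mathcal R$, the variable $Z_r$ is independent of the earlier stages, and the rest of $M_{1,i_1}$ has conditional mean zero. The third claim follows from (4) with $k=1$. ∎

The intervisit time $I_i^r$ equals $rs_{ii}$ with probability $p_{ii}$, and is distributed as $J_i^r$ otherwise. Let $I_i$ be the same mixture of $s_{ii}$ and $J_i$. Let $I_L^r$ be $I_1^r$ plus the type-$H$ busy periods generated by the type-$H$ arrivals during $I_1^r$. The residual life $Y^{\rm res}$ of a variable $Y$ has distribution function $\mathbb E\min(Y,x)/\mathbb EY$.

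We use the known vacation decompositions of the waiting times [10, 12]; see also [4] and [7, Theorem 2]. The other queues enter them only through the intervisit time. With $a=(1-\rho_1)/(1-\rho_H)$, they read

$$W_i\overset d=U_i+(I_i^r)^{\rm res}\ \ (i\ge2),\qquad W_L\overset d=U_L+(I_L^r)^{\rm res},\qquad W_H\overset d=U_H+\begin{cases}(I_1^r)^{\rm res}&\text{w.p. }a,\\ B_L^{\rm res}&\text{w.p. }1-a.\end{cases}\tag{5}$$

The summands are independent. Each $U_\nu$ is an $M/G/1$ waiting time with finite mean, and its law does not depend on $r$.

The concentration function of $Y$ is $K_Y(\delta)=\max_x\mathbb P(x\le Y\le x+\delta)$. Adding an independent variable to $Y$ cannot increase it. Also $K_Y(t\delta)\le(t+1)K_Y(\delta)$, so $K_Y(\delta)\ge c\delta$ for $\delta\le1$. We write $K_i$ for $K_{J_i}$.

## 4. Analysis

Define

$$F_i(x)=\frac{\mathbb E\min(I_i,x)}{\mathbb EI_i},\qquad F_H(x)=1-a+aF_1(x),\qquad F_L(x)=F_1\big((1-\rho_H)x\big).$$

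For a type $\nu\in\{H,L,2,\dots,N\}$, the error is

$$D_\nu(r)=\sup_{x\ge s_*/2}\big|\mathbb P(W_\nu\le rx)-F_\nu(x)\big|.$$

The restriction on $x$ serves only to avoid the atom of $F_H$ at zero. For the other types, all results below also hold with the supremum over $x\ge0$. We call a type *ordinary* unless it is type $L$ and $p_{11}>0$.

**Theorem 1.** *For every type, $D_\nu(r)=O(r^{-1/2})$. For an ordinary type at $Q_i$, every $\varepsilon>0$ and all large $r$,*

$$c\,r^{-1/2}K_i(r^{-1/2})\le D_\nu(r)\le C_\varepsilon\,r^{-1/2+\varepsilon}K_i(r^{-1/2}).\tag{6}$$

*If $p_{11}>0$, then $D_L(r)\ge cr^{-1/2}$ for all large $r$.*

*Proof.* Put $\delta=r^{-1/2}$ and $\Xi=J_i^r/r-J_i$. Since $\mathbb E[\Xi\mid\mathcal R]=0$, we may add $\Xi\mathbf 1\{J_i\le x\}$ inside the expectation to get

$$\Delta(x):=\mathbb E\big[\min(J_i,x)-\min(J_i^r/r,x)\big]=\mathbb E\big(\pm\Xi-|x-J_i|\big)^+,\tag{7}$$

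with the plus sign when $J_i\le x$ and the minus sign otherwise.

First let $\nu\ne L$. The density of $(I_i^r)^{\rm res}$ is at most $1/(r\mathbb EI_i)$, so adding $U_\nu$ lowers its distribution function by at most $C/r$. Also $\mathbb P(U_H+B_L^{\rm res}>rs_*/2)\le C/r$. Hence, by (5), for $x\ge s_*/2$,

$$F_\nu(x)-\mathbb P(W_\nu\le rx)=c_\nu\Delta(x)+e(x),\qquad 0\le e(x)\le C\delta^2,$$

with a constant $c_\nu>0$. As $K_i(\delta)\ge c\delta$, it suffices to estimate $\Delta$.

For the upper bound, use $(|z|-y)^+\le\min(|z|,z^2/y)$. Lemma 2 gives

$$\Delta(x)\le\delta\,\mathbb E[(1+V)\psi],\qquad \psi=\min\big(1,\delta/|x-J_i|\big).$$

In particular $\Delta(x)\le C\delta$. Furthermore,

$$\mathbb E\psi=\int_0^1\mathbb P\big(|x-J_i|<\delta/t\big)\,dt\le\int_0^1\min\big(1,3K_i(\delta)/t\big)\,dt\le CK_i(\delta)\log(1/\delta).$$

The event $\{1+V>\delta^{-\varepsilon}\}$ contributes $O(\delta)$ to $\mathbb E[(1+V)\psi]$, because $V$ has all moments. This proves the upper bound in (6).

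For the lower bound, choose $x$ with $\mathbb P(x\le J_i\le x+\delta)=K_i(\delta)$. Since $J_i\ge s_*$, we have $x\ge s_*/2$ for large $r$. Apply Jensen's inequality to (7), conditionally on $\mathcal R$ and $Z_r$:

$$\Delta(x)\ge\delta\,\mathbb E\left[\Big(\pm\frac{Z_r}{(1-\rho_{i_1})\sqrt r}-1\Big)^+;\ x\le J_i\le x+\delta\right].$$

Given $\mathcal R$, the law of $Z_r/\sqrt r$ depends only on $i_1$ and tends to a non-degenerate centred normal law. So $\Delta(x)\ge c\delta K_i(\delta)$.

For type $L$, the variable $(1-\rho_H)I_L^r$ has conditional mean $I_1^r$ and conditional variance $CI_1^r$, given $I_1^r$, the route and $Z_r$. Thus Lemma 2 remains valid for it, with a larger $V$. If $p_{11}=0$, the proof above applies after rescaling $x$. If $p_{11}>0$, it applies with $I_1$ in place of $J_1$ and gives the bound $O(\delta)$. On the event of a re-poll, $r\Xi$ is now a centred compound Poisson variable with variance proportional to $r$. At the point $s_{11}$ this event contributes at least $c\delta$ to the non-negative expectation (7), by the central limit theorem. ∎

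**Remark 1.** If some $p_{jj}>0$, then every $J_i$ is unbounded, so $F_i$ is not uniform. The uniform limits in [7, Theorem 4] therefore require $p_{11}=p_{22}=0$. The derivation there treats the total switch-over time of a stage as a constant, although it contains a geometric number of re-polls.

The next bound explains the exponents in (1).

**Lemma 3.** *If $j\ne i$ and $p_{ij}p_{ji}>0$, then $K_i(\delta)\ge c\delta^{\theta_{ij}}$ for $\delta\le1$.*

*Proof.* As long as the route alternates between $i$ and $j$, (2) gives

$$w_{2k+1}=\frac{\gamma_{ij}^k}{1-\rho_j},\qquad w_{2k}=\frac{\gamma_{ij}^k}{\rho_i}.\tag{8}$$

With probability $(p_{ij}p_{ji})^n$, it alternates throughout stages $1,\dots,2n$ and makes no re-poll there. On this event, $J_i$ is a constant plus a non-negative remainder of conditional mean at most $C\gamma_{ij}^n$. Markov's inequality gives $K_i(2C\gamma_{ij}^n)\ge(p_{ij}p_{ji})^n/2$. ∎

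## 5. Asymptotics for two queues

Fix queues $i\ne j$. For later use, we allow any $N$ until Theorem 2. Write $\gamma=\gamma_{ij}$ and

$$S_{ij}=\sum_{k\ge0}\gamma^k\Big(\frac{s_{jj}}{1-\rho_j}G_{2k+1}+\frac{s_{ii}\gamma}{\rho_i}G_{2k+2}\Big).$$

Here the $G_k$ are independent and geometric, with parameter $p_{jj}$ for odd $k$ and $p_{ii}$ for even $k$. When $N=2$, (8) shows that $J_i-S_{ij}$ is constant. Put

$$\beta_{ij}=\frac{\log\big((1-p_{ii})(1-p_{jj})\big)}{\log\gamma},\qquad \gamma^*=\frac{\log(2-\gamma)}{\log(1/\gamma)}.$$

We have $\gamma\le\gamma^*<1$, because $-(1-t)\log(1-t)\le t-t^2/2\le\log(1+t)<-\log(1-t)$ for $t=1-\gamma$.

We need two lemmas. The first uses the size-biasing identity for infinitely divisible laws [19].

**Lemma 4.** *Let $S=\sum_{k\ge1}c_kG_k$, where $c_1\ge c_2\ge\dots>0$ and the $G_k$ are independent and geometric with parameters $\pi_k$. Suppose that for some $\eta>0$ we have $\sum_{l\ge k}c_l\mathbb EG_l\le(1-\eta)c_k$ for all $k$. Then*

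$$K_S(\delta)\le\prod_{k:\ \eta c_k>\delta}(1-\pi_k).$$

*Proof.* A geometric variable with parameter $\pi$ satisfies $\mathbb E[Gf(G)]=\sum_{n\ge1}\pi^n\mathbb Ef(G+n)$ for $f\ge0$. Therefore

$$\mathbb E[Sf(S)]=\sum_k\sum_{n\ge1}c_k\pi_k^n\,\mathbb Ef(S+nc_k).$$

Let $f$ be the indicator of an interval $[x,x+\delta]$ of maximal probability. The left side is at least $xK_S(\delta)$ and the right side is at most $K_S(\delta)\mathbb ES$. Hence $x\le\mathbb ES\le(1-\eta)c_1$.

If $\delta<\eta c_1$, the event $S\in[x,x+\delta]$ thus forces $G_1=0$. It follows that $K_S(\delta)\le(1-\pi_1)K_{S-c_1G_1}(\delta)$. Now iterate. ∎

The second lemma combines two published results. Hochman [11, Theorem 1.8] gives exponential separation outside a set of dimension zero. Shmerkin [17] deduces the concentration bound from this separation; see [18, Theorem 3.1 and Lemma 4.1].

**Lemma 5.** *Let $\gamma(\rho)\in(0,1)$ and $t_d(\rho)$, with $d$ in a finite alphabet, be real-analytic functions on an open interval. Suppose that distinct sequences $(d_k)$ give distinct functions $\sum_k\gamma(\rho)^kt_{d_k}(\rho)$. Choose the digits independently from a common law whose largest atom is $p_{\max}$. Then, for $\rho$ outside a set of Hausdorff dimension zero, the concentration function of the sum is $O(\delta^s)$ for every $s<\min(1,\log p_{\max}/\log\gamma(\rho))$.*

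**Proposition 1.** *The following bounds hold as $\delta\to0$.*

*(a) If $g_i+g_j<1-\gamma$, then $K_{S_{ij}}(\delta)\le C\delta^{\beta_{ij}}$.*

*(b) At every load, $K_{S_{ij}}(\delta)\le\delta^{\min(\beta_{ij},\gamma^*)+o(1)}$.*

*(c) For $\rho$ outside a set of Hausdorff dimension zero, $K_{S_{ij}}(\delta)\le\delta^{\min(\beta_{ij},1)+o(1)}$.*

*Proof.* (a) The coefficients of $S_{ij}$ form two geometric progressions with ratio $\gamma$. Arranged in decreasing order, they satisfy the hypothesis of Lemma 4 with $1-\eta=(g_i+g_j)/(1-\gamma)$. Each progression has $\log\delta/\log\gamma+O(1)$ terms above $\delta/\eta$, which gives the bound.

(b) By (a), we may assume $g_i+g_j\ge1-\gamma$. The logarithm of the geometric generating function is $\sum_{n\ge1}\pi^n(z^n-1)/n$. So a geometric law with a smaller parameter is a convolution factor of the original one, and lowering the parameters cannot decrease $K_{S_{ij}}$. Lower them until the new means satisfy $g_i'+g_j'=1-\gamma-\varepsilon$. Part (a) then gives the exponent

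$$\frac{\log\big((1+g_i')(1+g_j')\big)}{\log(1/\gamma)}\ge\frac{\log(2-\gamma-\varepsilon)}{\log(1/\gamma)}.$$

Let $\varepsilon\to0$.

(c) We may assume $\beta_{ij}>0$. For a geometric $G$, the variables $G\bmod n$ and $\lfloor G/n\rfloor$ are independent. Reducing every $G_k$ modulo $n$ therefore gives a convolution factor of $S_{ij}$. It has the form in Lemma 5, with pairs of residues as digits and

$$p_{\max}=\frac{(1-p_{ii})(1-p_{jj})}{(1-p_{ii}^n)(1-p_{jj}^n)}.$$

As $\rho\to0$, the coefficient of $G_k$ has exact order $\rho^{k-1}$, and the later coefficients sum to $O(\rho^k)$. The first difference between two digit sequences thus dominates for small $\rho$, so the hypothesis of Lemma 5 holds on $(0,1)$. Take the union of the exceptional sets over $n$, and let $n\to\infty$. ∎

**Theorem 2.** *Let $N=2$, $\gamma=\gamma_{12}$ and $\theta=\theta_{12}$, and let $\nu$ be an ordinary type.*

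*(a) At every load, as $r\to\infty$,*

$$c\,r^{-(1+\min(\theta,1))/2}\le D_\nu(r)\le r^{-(1+\min(\theta,\gamma^*))/2+o(1)}.$$

*(b) If $g_1+g_2<1-\gamma$, or if $\rho$ lies outside a set of Hausdorff dimension zero, then*

$$D_\nu(r)=r^{-(1+\min(\theta,1))/2+o(1)}.\tag{9}$$

*(c) If $\rho_1=\rho_2=1/3$ and $s_{11}=s_{22}$, then $D_\nu(r)\ge r^{-1+\varepsilon}$ for some $\varepsilon>0$ and all large $r$. Hence (9) fails at this load whenever $p_{12}p_{21}\le1/4$.*

*Proof.* For two queues $\beta_{12}=\theta$. Parts (a) and (b) follow from Theorem 1, Lemma 3, Proposition 1 and the bound $K_i(\delta)\ge c\delta$.

In (c) we have $\gamma=1/4$ and $S_{ij}=3s_{11}Y$, where $Y=\sum_{k\ge1}2^{-k}G_k$. Since $4Y$ is an integer plus a copy of $Y$, the base-4 digits of the fractional part $\{Y\}$ form a stationary sequence. The Fourier coefficient $\mathbb Ee^{2\pi\mathrm iY}$ is a product of non-zero factors $1+O(2^{-k})$. It is therefore non-zero, and $\{Y\}$ is not uniform.

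Consequently, for some $m$ and $\varepsilon'>0$, the first $m$ digits have entropy $(1-\varepsilon')m\log4$. The first $nm$ digits have at most $n$ times this entropy. So $\{Y\}$ gives mass at least $\delta^{1-\varepsilon'}$ to some interval of length $\delta=4^{-nm}$, and

$$\delta^{1-\varepsilon'}\le(\delta^{-\varepsilon'/2}+1)K_Y(\delta)+\mathbb P(Y>\delta^{-\varepsilon'/2}).$$

The last term is $O(\delta)$. Thus $K_Y(\delta)\ge c\delta^{1-\varepsilon'/2}$ along this sequence, and by monotonicity for all small $\delta$. Apply (6). ∎

## 6. Asymptotics for more queues under heavy load

In this section $N\ge3$, all $p_{ij}$ are positive and $\rho\ge1/2$. We take $\rho_*=\min_j\hat\rho_j/2$. Let $q_0=\min_{i\ne j}q^*_{ij}>0$. Since $N\ge3$, every $q^*_{ij}$ is at most $1-q_0$.

### 6.1. A Fourier estimate

Let $\chi_j(w)=(1-p_{jj})/|1-p_{jj}e^{\mathrm is_{jj}w}|$. For the recursion (2) started at $u^{(0)}=u$, put

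$$\Phi(u)=\mathbb E\prod_{k\ge1}\chi_{i_k}(w_k).$$

Conditioning on $(i_k)$ shows that the characteristic function of $\sum_kw_k\xi_k$ at $t$ has modulus at most $\Phi(|t|u)$.

**Proposition 2.** *There are $\rho_0<1$ and $b>0$ such that, for every $\rho\in[\rho_0,1)$, every $i_0$ and every strictly positive $u$,*

$$\Phi(u)\le C_\rho\big(\min_ju_j\big)^{-b/(1-\rho)}.$$

The product is small unless most $w_k$ lie near the lattices $\Lambda_j=(2\pi/s_{jj})\mathbb Z$. We show that in that case the route can be reconstructed from very little information, so few routes behave in this way.

*Proof.* **Step 1: constants.** Fix an integer $d\ge3/\rho_*$, and $\zeta>0$ such that $2d\zeta$ is less than the spacing of every $\Lambda_j$. Call an index $k$ *resonant* if $w_k$ is within $\zeta$ of $\Lambda_{i_k}$. There is $\chi_0<1$ such that $\chi_{i_k}(w_k)\le\chi_0$ at all other indices. Choose $\eta\in(0,1/6)$ so small that

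$$\sum_{l\le3\eta n}\binom nl\big(N(2d+2)\big)^l\le(1-q_0)^{-n/2}\qquad\text{for all }n.\tag{10}$$

This is possible by the entropy bound for binomial sums. Then choose $\ell$ with $N(1-q_0)^{\ell-1}\le\eta/4$. None of these constants depends on $\rho$.

Put $t=\min_ju_j$ and $\mu=e^{-(1-\rho)/\rho_*}$. Since $(\rho-\rho_j)/(1-\rho_j)\ge\mu$, (2) gives

$$\min_ju_j^{(k)}\ge\mu^kt.\tag{11}$$

Until Step 4, assume that $\max_ju_j\le\rho_*^{-\ell}t$. As $\Phi\le1$, we may also assume that $t$ is large, depending on $\rho$. Let $n$ be the largest multiple of $\ell$ with $\mu^n\ge t^{-1/2}$. Then

$$n\ge\frac{\rho_*\log t}{2(1-\rho)}-\ell,\qquad w_k\ge\sqrt t\quad(1\le k\le n).\tag{12}$$

**Step 2: the newest coordinate is usually the smallest.** Call $k$ *separated* if $u_j^{(k)}>w_k+2\zeta$ for all $j\ne i_k$. We claim that, outside an event of probability at most $e^{-\eta^2n/(8\ell)}$, at most $\eta n$ indices $k\le n$ are not separated.

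Cut $i_1\dots i_n$ into blocks of length $\ell$. Given the preceding blocks, each block fails to be full with probability at most $\eta/4$. By Hoeffding's inequality, outside an event of the stated probability, at most $\eta n/(2\ell)$ blocks fail.

Run the recursion along the same route from $\bar u^{(0)}=(1,\dots,1)$, with weights $\bar w_k$. Define column vectors by

$$z_j^{(k)}=\rho_j\Big(\bar u_j^{(k)}-\sum_l\rho_l\bar u_l^{(k)}\Big).$$

Then $z^{(0)}_j=(1-\rho)\rho_j>0$, and substitution in (2) shows that $z^{(k)}=A_{i_k}z^{(k-1)}$. Also $\sum_l\rho_l\bar u_l^{(k)}=\bar w_k$ for $k\ge1$. Thus $\|z^{(k)}\|_1=(1-\rho)\bar w_k$, and this norm is non-increasing in $k$.

Suppose the block preceding that of $k$ is full. Apply Lemma 1 to the word running from the start of that block to $k$. For $j\ne i_k$ we get

$$\bar u_j^{(k)}-\bar w_k\ge z_j^{(k)}\ge\epsilon\bar w_k,\qquad \epsilon=(1-\rho)\rho_*^{2\ell}.$$

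To pass from $\bar u$ to $u$, use Hilbert's projective distance $\log\max_{j,l}(u_j\bar u_l)/(u_l\bar u_j)$. By Birkhoff's theorem [2], a linear map of the open positive cone into itself does not increase this distance. If its image has finite diameter $\varDelta$, it contracts the distance by the factor $\tanh(\varDelta/4)$. By Lemma 1, a full block has $\varDelta\le2\ell\log(1/\rho_*)$.

Hence there is $n_0$, depending on $\rho$ but not on $u$, such that after $n_0$ full blocks the distance is below $\log\frac{1+\epsilon}{1+\epsilon/2}$. From then on, whenever the preceding block is full,

$$u_j^{(k)}-w_k\ge\epsilon w_k/2\ge\epsilon\sqrt t/2>2\zeta\qquad(j\ne i_k).$$

At most $\eta n/2+(n_0+1)\ell$ indices remain. This is at most $\eta n$ for large $t$, which proves the claim.

**Step 3: counting routes.** Round each $w_k$ to a nearest point of $\Lambda_{i_k}$ if $k$ is resonant, and of $\zeta\mathbb Z$ otherwise. Round the initial coordinates to $\zeta\mathbb Z$. Each coordinate keeps its rounded value until it is overwritten. This defines vectors $v^{(k)}$ with $\|v^{(k)}-u^{(k)}\|_\infty\le\zeta$, and $v^{(k)}$ agrees with $v^{(k+1)}$ outside coordinate $i_{k+1}$.

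Call $k\in\{1,\dots,n-1\}$ *regular* if it is separated and the value $u^{(k)}_{i_{k+1}}$ was written at a resonant index. Suppose that we know $(i_{k+1},v^{(k+1)})$ and want to recover $(i_k,v^{(k)})$.

- If $k$ is regular, then $i_k$ is the unique minimizer of $v_j^{(k+1)}$ over $j\ne i_{k+1}$. Otherwise there are at most $N$ choices for $i_k$.
- Once $i_k$ is known, solve (2) for $u^{(k)}_{i_{k+1}}$ and insert the known rounded values of the other coordinates. The error is at most $2\zeta/\rho_*$. So $v^{(k)}_{i_{k+1}}$ lies in a known interval of length $2d\zeta$. If $k$ is regular, it is the unique point of $\Lambda_{i_{k+1}}$ in that interval. Otherwise there are at most $2d+2$ choices.

Consider the routes $i_1\dots i_n$ with at most $\eta n$ non-resonant indices and at most $\eta n$ non-separated indices. Each value is overwritten at most once, so such a route has at most $N+2\eta n\le3\eta n$ irregular indices. It is determined by $(i_n,v^{(n)})$, the set of irregular indices and the choices made at them.

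Since $\|u^{(n)}\|_\infty\le\rho_*^{-\ell}t$, there are $O(t^N)$ possible pairs $(i_n,v^{(n)})$. By (10), there are at most $Ct^N(1-q_0)^{-n/2}$ such routes, and each has probability at most $(1-q_0)^n$. Together with Step 2, this gives

$$\Phi(u)\le\chi_0^{\eta n}+e^{-\eta^2n/(8\ell)}+Ct^N(1-q_0)^{n/2}.$$

By (12), $\Phi(u)\le C_\rho t^{N-2b_1/(1-\rho)}$, where $b_1>0$ does not depend on $\rho$. If $b_1/(1-\rho)\ge N$, the assertion follows for these vectors $u$ and every $b\in(0,b_1]$.

**Step 4: general $u$.** Let $T$ be the end of the first full block. By Lemma 1, the ratio of any two coordinates of $u^{(T)}$ is at most $\rho_*^{-\ell}$. The strong Markov property and (11) give

$$\Phi(u)\le C_\rho\,\mathbb E(\mu^Tt)^{-b/(1-\rho)}=C_\rho\,t^{-b/(1-\rho)}\,\mathbb Ee^{bT/\rho_*}.$$

The law of $T$ has a geometric tail and does not depend on $\rho$. A sufficiently small $b$ completes the proof. ∎

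**Remark 2.** The count in Step 3 gives nothing for two queues, where the sequence $(i_k)$ is deterministic. For two symmetric queues, $\Phi(t,t)=\prod_{k\ge1}\chi_1(t\alpha^k)$ with $\alpha=\rho/(2-\rho)$. As for Bernoulli convolutions, this has no power decay if $1/\alpha$ is a Salem number [16, Section 5]. Proposition 2 for $N=2$ would therefore imply that Salem numbers do not accumulate at one, which is a case of Lehmer's conjecture.

### 6.2. The rate of convergence

**Theorem 3.** *Suppose that all $p_{ij}$ are positive. In each of the two cases below there is $\bar\rho<1$ such that the conclusion holds for $\rho\in[\bar\rho,1)$ and every type $\nu\ne L$, where $Q_i$ is the queue of type $\nu$.*

*(a) Let $N=3$. If $g_i+g_j<1-\gamma_{ij}$ for both $j\ne i$, or if $\rho$ lies outside a set of Hausdorff dimension zero, then*

$$D_\nu(r)=r^{-(1+\kappa_i)/2+o(1)}.$$

*(b) Let $N\ge3$, with equal loads and $q_{jl}=1/(N-1)$ for all $j\ne l$. Then, with no exceptional load, $\kappa_i=1$ and*

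$$D_\nu(r)=r^{-1+o(1)}.$$

*Proof.* By Theorem 1, Lemma 3 and the bound $K_i(\delta)\ge c\delta$, it remains to bound $K_i$ from above. Take $\bar\rho\ge\rho_0$ with $b/(1-\bar\rho)\ge2$.

Let $\sigma$ be the first $k$ with $i_k\notin\{i_0,i_1\}$, and let $\tau\ge\sigma$ be the first $k$ for which $i_0,\dots,i_k$ include all queues. Condition on $\sigma$ and $i_1,\dots,i_\sigma$, and write $j=i_1$ and $m=\gamma_{ij}^{\sigma/2}$. The constants below are uniform in this conditioning. Up to an additive constant, $J_i=S+R$, where

$$S=\sum_{1\le k<\sigma}s_{i_ki_k}w_kG_k,\qquad R=\sum_{k\ge\sigma}w_k\xi_k$$

are conditionally independent. By (2) and (8), the three non-zero coordinates of $u^{(\sigma)}$ are comparable to $m$. So every moment of $R/m$ is bounded, by Lemma 1.

**Step 1: $R$ has a density bounded by $C/m$.** Given the route up to $\tau$, the characteristic function of $R$ has modulus at most $\Phi(|t|u^{(\tau)})$. By Proposition 2 and Fourier inversion, its conditional density is at most $C/\min_lu_l^{(\tau)}$. It is therefore enough to prove

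$$\mathbb E\Big[1/\min_lu_l^{(\tau)}\ \Big|\ \sigma,i_1,\dots,i_\sigma\Big]\le C/m.\tag{13}$$

For $N=3$ this holds because $\tau=\sigma$.

In case (b), put $\alpha=\rho/(N-\rho)$, so that $m=\alpha^\sigma$. For $2\le n\le N$, let $\phi_n\in(0,1)$ solve $\alpha\sum_{l=1}^{n-1}\phi_n^{-l}=1$. Then $\alpha=\phi_2<\phi_3<\dots<\phi_N$. Let $n_k$ be the number of distinct queues among $i_0,\dots,i_k$, and set $\Pi_k=\prod_{l=1}^k\phi_{n_l}$ and $w_0=1/\rho_i$.

We show by induction that $w_k\ge w_0\Pi_k$. By (2), $w_k/\alpha$ is a sum of $n_k-1$ weights with distinct indices below $k$. Since $\Pi_k$ decreases and $n_k$ does not,

$$w_k\ge\alpha w_0\sum_{l=1}^{n_k-1}\Pi_{k-l}\ge\alpha w_0\Pi_k\sum_{l=1}^{n_k-1}\phi_{n_k}^{-l}=w_0\Pi_k.$$

It follows that

$$\min_lu_l^{(\tau)}\ge w_0\Pi_\tau=w_0\,\alpha^{\sigma-1}\phi_N\prod_{n=3}^{N-1}\phi_n^{Y_n},$$

where $Y_n$ is the number of indices $k$ with $n_k=n$. The $Y_n$ are independent, and $\mathbb P(Y_n>l)=\big(\frac{n-1}{N-1}\big)^l$. Thus (13) holds if $\phi_n>\frac{n-1}{N-1}$ for $3\le n\le N-1$. At $\rho=1$ we have $\alpha=1/(N-1)$, and these roots are still below one. Their defining equation then gives $1>\alpha(n-1)/\phi_n$, which is the required inequality. By continuity it persists for $\rho$ close to one.

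**Step 2: averaging over $\sigma$.** Let $h_j\in[0,1]$ be any exponent with $K_{S_{ij}}(y)\le Cy^{h_j}$ for all $y>0$. The variable $S$ is distributed as a partial sum of $S_{ij}$. The omitted tail is independent of it and is at most $Cm$ with probability at least $1/2$. Hence

$$K_S(y)\le2K_{S_{ij}}(y+Cm)\le Cy^{h_j}\qquad(y\ge m).$$

If $m<\delta$, this gives $K_{S+R}(\delta)\le C\delta^{h_j}$. If $m\ge\delta$, Step 1 gives, for every $\varepsilon>0$,

$$K_{S+R}(\delta)\le\mathbb P(R>m\delta^{-\varepsilon})+K_S(m\delta^{-\varepsilon}+\delta)\,\frac{C\delta}m\le C_\varepsilon\,\delta^{1-\varepsilon}m^{h_j-1}.$$

Put $\omega_j=\log(q_{ij}q_{ji})/\log\gamma_{ij}=\theta_{ij}-\beta_{ij}>0$. The probability of given values of $j$ and $\sigma$ is at most $C(q_{ij}q_{ji})^{\sigma/2}=Cm^{\omega_j}$. Summing over the geometric sequence of values of $m$, we obtain

$$K_i(\delta)\le C_\varepsilon\sum_{j\ne i}\Big(\delta^{h_j}\sum_{m<\delta}m^{\omega_j}+\delta^{1-\varepsilon}\sum_{m\ge\delta}m^{\omega_j+h_j-1}\Big)\le C_\varepsilon\sum_{j\ne i}\delta^{\min(1,\,\omega_j+h_j)-2\varepsilon}.$$

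In case (a), Proposition 1(a) or (c) lets $h_j$ approach $\min(\beta_{ij},1)$. Then $\min(1,\omega_j+h_j)$ approaches $\min(1,\theta_{ij})$, as required.

In case (b), Proposition 1(b) lets $h_j$ approach $\min(\beta_{ij},\gamma^*)$. As $\rho\to1$, we have $\gamma_{ij}\to(N-1)^{-2}$. So this minimum has a positive limit, while $\omega_j\to1$. For every $\rho$ close to one we can therefore choose $h_j\le\beta_{ij}$ with $\omega_j+h_j>1$. This gives $K_i(\delta)\le\delta^{1+o(1)}$ and $\theta_{ij}>1$. ∎

## 7. Numerical examples

The values in this section are computed from the formulas above, without simulation.

Take two equally loaded queues with $p_{11}=0.4$ and $p_{22}=0.3$, the routing probabilities used in [7]. Let all $s_{ij}=1$ and $\rho=0.8$. Then $\mathbb EI_2=13/2$ and $J_2\ge6$, so $F_2(x)=(3+7x)/65$ on $[1,6]$. In our scaling, the uniform law of [7] has distribution function $7x/65$ there. The difference $3/65$ does not vanish as $r$ grows.

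Table 1 gives bounds on the decay exponent of the error for types $H$ and $2$, with the same routing and equal loads. The upper bound is attained at all loads outside a set of dimension zero. For type $L$ the exponent is $1/2$ at every load.

**Table 1.** Bounds from Theorem 2(a).

| Load $\rho$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Lower bound | 0.578 | 0.619 | 0.676 | 0.772 | 0.916 | 0.981 |
| Upper bound | 0.599 | 0.656 | 0.756 | 1 | 1 | 1 |

If instead $p_{11}=p_{22}=0.1$ and $\rho=0.8$, then $g_1+g_2=2/9<5/9=1-\gamma$. Theorem 2(b) applies at this particular load and gives the exponent $0.630$, to three decimals.

Finally, take three equally loaded queues with $p_{ii}=0.1$, $p_{12}=p_{21}=0.8$, $p_{13}=p_{23}=0.1$ and $p_{31}=p_{32}=0.45$. Theorem 3(a) applies at every load close to one. The exponent is $1$ for type $3$ and $1/2$ for type $L$. For types $H$ and $2$ it tends to about $0.661$ as $\rho\to1$. A single system thus has three different rates of convergence.

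## 8. Conclusions

Under Markovian routing, the accuracy of the large switch-over time limit is governed by how strongly the limiting intervisit time concentrates. In the cases of Theorems 2(b) and 3, an ordinary type has an exponent below one exactly when a long alternation between its queue and one other is likely enough. The following questions remain open.

1. *More queues and lighter loads.* Theorem 1 and Lemma 3 bound the exponent by $(1+\kappa_i)/2$ whenever all $p_{ij}$ are positive. We have not found a matching bound for three queues at moderate load, or for general systems with four or more queues. Longer cycles of the route may matter there.
2. *Exceptional loads.* Theorem 2(c) exhibits one exceptional load but does not compute its exponent. A description of all such loads is also missing.
3. *The factor $r^{o(1)}$.* Under stronger moment assumptions, is the error in Theorem 3(b) of exact order $1/r$?
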